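# FIXED TOPOLOGICAL SCANS: UNIFORM COMPLETENESS *with* OPTIMAL DIMENSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A representation of geometric graphs is $\mathrm{SE}(n)$-*complete* if it identifies a shape exactly up to translations and rotations, and therefore detects chirality. Circular topological transforms were recently shown to separate a given pair of shapes, provided that both admit an equivariant frame and the scan fills the sphere finely enough for that pair. Whether one list of directions can serve a whole class of shapes was left open. We answer this for the Euler characteristic, Betti curve and persistent homology transforms. Let $1\le k<n$. For $k$-dimensional complexes with at most $N$ vertices and nonzero angles bounded below by $\delta$, the smallest fixed complete list has $\Theta(\delta^{-k})$ directions, for fixed $n$ and $N\ge k+2$. Without any such bounds, one fixed $k$-dimensional set of directions is complete for all compact semialgebraic sets of dimension at most $k$, and no closed set of smaller dimension is. In particular, a single closed curve of directions determines every geometric graph in $\mathbb R^n$. No frame, asymmetry or general position is assumed.

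## 1 INTRODUCTION

Molecular conformations, skeletons and meshes are low-dimensional objects placed in Euclidean space. A representation of such an object should forget its position and retain everything else, including its handedness. The Euler characteristic transform (ECT), Betti curve transform (BCT) and persistent homology transform (PHT) are natural starting points, because their values on the whole sphere of directions determine a shape (Turner et al., 2014; Ghrist et al., 2018; Curry et al., 2022).

Franco et al. (2026) align a shape with an equivariant frame and then evaluate a transform at points on circles. Their main result (Theorem 4.11) states that an equidistributed sequence of such scans eventually separates any two shapes in different rotational orbits.

**Where the current completeness theorem falls short.** *Uniformity.* The resolution depends on the pair, so no single scan is shown to be complete. Their Remark B.8 raises the problem of finding a list that does not depend on the input. *Dimension.* The scans must fill $S^{n-1}$, even for graphs. *Symmetry.* An equivariant frame cannot exist on a shape with a rotational symmetry, and many chiral molecules have one.

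**Where current sampling bounds fall short.** The finite bound of Curry et al. (2022) selects directions after querying the shape. Fixed lists obtained from nets of the sphere (Fasy et al., 2025b) have order $\delta^{-(n-1)}$ points at angular scale $\delta$. Appendix A gives a fuller comparison.

**Contributions.** Table 1 lists the results, and Appendix B contains the proofs. Throughout, $n\ge2$, the integer $1\le k\le n$ bounds the dimension of the shapes, and $\kappa:=\min(k,n-1)$.

**(1) Limits of thin scans.** We bound from below the size and the dimension of a complete set of directions. We also show that the hypotheses of Curry et al. do not allow any fixed finite list.

**(2) A uniform finite list.** We construct a fixed list of $O_n(N^{\kappa+1}\log N\cdot\delta^{-\kappa})$ directions that is complete for all complexes with $N$ vertices and angle bound $\delta$. The dependence on $\delta$ is optimal.

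**(3) Completeness without bounds.** We construct a fixed $\kappa$-dimensional set that is complete for all compact semialgebraic shapes of dimension at most $k$. The dimension is optimal. For graphs in $\mathbb R^3$ of degree at most four, nine round circles suffice.

| Thin Scans Confuse Shapes (Section 3) | |
|---|---|
| Dimension $\kappa$ and size $\Omega(\delta^{-\kappa})$ are necessary | **Theorem 3.2** |
| Observable vertices and continuous frames do not rescue finite lists | **Propositions 3.3, 3.4** |
| **Fixed Topological Scans (Section 4)** | |
| The frame hypothesis can be dropped | **Proposition 4.1** |
| A fixed list of size $O(\delta^{-\kappa})$ is complete | **Theorem 4.2** |
| A fixed set of dimension $\kappa$ is complete without bounds | **Theorem 4.4** |
| $2\Delta+1$ round circles suffice for degree $\Delta$ in $\mathbb R^3$ | **Proposition 4.5** |

Table 1: The main results.

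## 2 BACKGROUND AND PRELIMINARIES

A *shape* is a nonempty compact subset of $\mathbb R^n$. Classes of shapes are closed under isometries. Complexes are finite and linearly embedded, and two complexes are the same shape if their underlying sets agree.

**Definition 2.1.** Let $\mathcal S_k$ be the class of semialgebraic shapes of dimension at most $k$. For $N\ge2$ and $0<\delta\le1$, let $\mathcal S_k(N,\delta)$ be the class of simplicial complexes of dimension at most $k$, with at most $N$ vertices, such that
$$\operatorname{dist}\big(w_0-v,\ \operatorname{span}(w_1-v,\dots,w_j-v)\big)\ \ge\ \delta\,|w_0-v|$$
whenever $v,w_0,\dots,w_j$ are affinely independent vertices and $1\le j\le\kappa$.

For graphs, this says that the angles of any triangle formed by three non-collinear vertices have sine at least $\delta$. Exact collinearities and coplanarities are allowed. Every complex of dimension at most $k$ lies in some $\mathcal S_k(N,\delta)$.

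**Directional Transforms.** In direction $\nu$, the ECT, BCT and PHT record the Euler characteristics, Betti numbers and persistence diagrams of the sets $X\cap\{\nu\cdot x\le c\}$, $c\in\mathbb R$. Unless stated otherwise, $\Phi$ denotes any of the three. In each direction the PHT determines the BCT, which determines the ECT. We therefore prove upper bounds for the ECT and lower bounds for the PHT.

A *constructible function* is a finite integer combination of indicators of bounded semialgebraic sets. Its Euler curve in direction $\nu\ne0$ is
$$E_f(\nu,c):=\int f(x)\,\mathbf 1[\nu\cdot x\le c]\,d\chi(x),$$
where $\chi$ is the additive Euler characteristic, equal to $(-1)^j$ on an open $j$-cell. We use basic semialgebraic geometry (van den Dries, 1998) and four standard facts.

- **(F1) Inversion.** If $E_f\equiv0$, then $f=0$ (Schapira, 1995; Ghrist et al., 2018).
- **(F2) Fubini.** For a linear map $\pi$, the function $\pi_*f(y):=\int_{\pi^{-1}(y)}f\,d\chi$ is constructible and has the same integral as $f$ (Schapira, 1995).
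- **(F3) Continuity.** The Euler curves of a semialgebraic shape are right-continuous step functions, and they vary continuously with $\nu$ in $L^1_{\rm loc}$ (Curry et al., 2022, Section 4; Ji & Meng, 2023).
- **(F4) Lower stars.** A sublevel set of a complex deformation retracts onto the subcomplex spanned by the vertices it contains.

**Definition 2.2.** A **pose** assigns to each shape $X$ a copy $\widehat X\in\mathrm{SE}(n)\cdot X$ that depends only on the orbit of $X$. The **scan** of $X$ at $D\subseteq S^{n-1}$ is
$$\mathfrak C_D(X):=\big(\Phi(\widehat X)(\nu)\big)_{\nu\in D}.$$

**Example 2.3.** Centre $X$, and let $A_X$ be the rotation taking an equivariant frame of $X$ to the standard one. Then $\widehat X=A_XX$ is a pose. Since $\Phi(A_XX)(\nu)=\Phi(X)(A_X^{-1}\nu)$, its scan is the circle method of Franco et al.

**Definition 2.4.** A set $D$ **separates** a class $\mathcal S$ if any two distinct shapes in $\mathcal S$ have different Euler curves at some $\nu\in D$. It is **complete** for $\mathcal S$ if, for every pose and all $X,Y\in\mathcal S$,
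$$\mathfrak C_D(X)=\mathfrak C_D(Y)\iff Y\in\mathrm{SE}(n)\cdot X.$$

As in Theorem 4.11 of Franco et al., the guarantee must hold however the shapes are aligned. A complete scan distinguishes every chiral shape from its mirror image.

## 3 THIN SCANS CONFUSE SHAPES

We say that $D$ **confuses** two shapes if they lie in different $\mathrm{SE}(n)$-orbits and have the same persistence diagrams at every $\nu\in D$. Some pose fixes both shapes, so $D$ is then not complete for any of the three transforms.

### 3.1 Flat Tents

**Definition 3.1.** Let $T_0\subset\mathbb R^\kappa\subset\mathbb R^n$ be a regular $\kappa$-simplex with centre $0$ and inradius $1$. For $0<\varepsilon\le1$, the **tent** $T_\varepsilon$ is the cone over $\partial T_0$ with apex $\varepsilon e_{\kappa+1}$.

Only directions nearly perpendicular to $\mathbb R^\kappa$ can see the apex. This gives both lower bounds.

**Theorem 3.2.** There is $c_n>0$ such that the following hold.

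1. Every closed $D\subseteq S^{n-1}$ of zero $\kappa$-dimensional Hausdorff measure confuses two complexes in $\mathcal S_k$.
2. If $N\ge\kappa+2$, $\delta\le c_n$ and $|D|<c_n\delta^{-\kappa}$, then $D$ confuses two members of $\mathcal S_k(N,\delta)$.

### 3.2 Observable Vertices and Continuous Frames

Curry et al. assume that each vertex changes the Euler curve on a ball of directions of fixed radius, and that the number of critical values is bounded. These assumptions suffice for adaptive queries but not for a fixed list.

**Proposition 3.3.** Every finite $D\subset S^2$ confuses a chiral four-vertex graph with a mirror image of it. In both graphs, each vertex changes the Euler curve on an open hemisphere of directions.

A well-chosen continuous frame cannot make one finite list work for all graphs either.

**Proposition 3.4.** Suppose a pose is Hausdorff-continuous on a nonempty open set of convex $N$-gons in $\mathbb R^2\subseteq\mathbb R^n$, viewed as cycle graphs. If its scan at $D$ distinguishes their orbits, then $|D|\ge N-1$.

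## 4 FIXED TOPOLOGICAL SCANS

Section 3 leaves two possibilities: a finite list for shapes with bounded parameters, and a $\kappa$-dimensional set for all shapes. We now achieve both.

**Motivating Example.** At a vertex $v$ of a graph, the Euler curve jumps by $1$ minus the number of lower neighbours of $v$. This number changes when $\nu$ crosses the great sphere perpendicular to an edge at $v$. One curve can cross every great sphere, so we may hope that it sees every edge. The obstacle is that several edges may be crossed at the same moment and cancel.

### 4.1 Invariance Without Frames

Completeness only needs a canonical copy of the shape, and this exists even when a canonical rotation does not. This observation is standard in canonicalization (see Kaba et al., 2023).

**Proposition 4.1.**

1. There is a pose on the class of all shapes.
2. If $D$ separates $\mathcal S\subseteq\mathcal S_n$, then $D$ is complete for $\mathcal S$. If finite sets $D^{(m)}$ satisfy $\operatorname{dist}(\nu,D^{(m)})\to0$ for each $\nu\in D$, then any two shapes of $\mathcal S$ in different orbits have different scans at $D^{(m)}$ for all large $m$.
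3. With $D=S^{n-1}$, the conclusions of (2) hold on any class of shapes, for any injective transform that is continuous in $\nu$ with values in a Hausdorff space.

Part (3) contains Theorem 4.11 of Franco et al. without its frame hypothesis. The main task is to find small separating sets.

### 4.2 Completeness of a Fixed Finite List

**Theorem 4.2.** There is an absolute constant $C$ with the following property. For all $n,k,N,\delta$, there is a set $D\subset S^{n-1}$ with
$$|D|\ \le\ C\,nN\log(2N)\left(\frac{37\,n^5N}{\delta}\right)^{\kappa}$$
that separates $\mathcal S_k(N,\delta)$, and hence is complete for it.

Moreover, every equidistributed sequence of finite sets is complete for $\mathcal S_k(N,\delta)$ from some index on. This index does not depend on the shapes or the pose.

By Theorem 3.2, the smallest complete list has size $\Theta(\delta^{-\kappa})$ as $\delta\to0$, for fixed $n$ and $N\ge\kappa+2$. For graphs this is $\Theta(1/\delta)$ in every ambient dimension. For fixed $k$, the upper bound is polynomial in $n$.

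### 4.3 Completeness Without Bounds

**Definition 4.3.** Let $k\le n-1$ and $d:=n-k+1$. Draw $a_j,b_j$ independently and uniformly from $[-1,1]^d$, and define the real-analytic closed curve
$$\gamma(t):=\sum_{j\ge2d}2^{-j}\,(a_j\cos jt+b_j\sin jt),\qquad t\in\mathbb R/2\pi\mathbb Z.$$
For $k=1$, let $D_1$ be the image of $\gamma/|\gamma|$. For $k\ge2$, each set $I$ of $k-1$ coordinates splits $\mathbb R^n$ as $\mathbb R^I\times\mathbb R^d$. Let $D_k$ consist of the normalizations of the vectors
$$(w,\ s\gamma(t)),\qquad (w,s)\in S^{k-1}\subset\mathbb R^I\times\mathbb R,$$
over all $I$ and $t$. Finally, put $D_n:=S^{n-1}$.

**Theorem 4.4.** With probability one, $D_k$ is a well-defined compact set of finite $\kappa$-dimensional Hausdorff measure that separates $\mathcal S_k$. It is therefore complete for $\mathcal S_k$. In particular, one closed analytic curve of directions is complete for all graphs in $\mathbb R^n$ with straight or semialgebraic edges.

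The curve is drawn once. It then works for all shapes simultaneously, including shapes chosen with knowledge of $\gamma$. By Theorem 3.2, no closed set of zero $\kappa$-dimensional measure can replace $D_k$. By Proposition 4.1, finite scans need only become dense in $D_k$ to separate each pair eventually. For $k\le n-2$, the set $D_k$ has measure zero in the sphere.

For graphs of bounded degree in $\mathbb R^3$, round circles are enough.

**Proposition 4.5.** Let $\Delta\ge1$, and let $u_1,\dots,u_{2\Delta+1}\in S^2$ be such that any three are linearly independent. For all sufficiently small $z>0$, the union of the circles $C_i=\{\nu\in S^2:\nu\cdot u_i=z\}$ separates the straight-line graphs in $\mathbb R^3$ of maximum degree at most $\Delta$. It is therefore complete for them, whatever their size and angles.

## 5 CONCLUSION

Complete, chirality-aware scans can be fixed in advance, and their size is governed by the dimension of the shapes. The dimension $\kappa$ in Theorem 4.4 and the exponent of $\delta$ in Theorem 4.2 are optimal in the sense of Definition 2.4.

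We do not claim that the dependence on $N$ is optimal. Both constructions use randomness, and the results concern exact Euler curves. They give no stability estimate, and poses are in general discontinuous (Dym et al., 2024). It remains open whether finitely many round circles are complete for graphs of unbounded degree in $\mathbb R^3$.

## REFERENCES

T. Banchoff. Critical points and curvature for embedded polyhedra. *J. Differential Geom.* 1, 1967.

R. L. Belton et al. Reconstructing embedded graphs from persistence diagrams. arXiv:1912.08913, 2019.

F. M. Berisha and N. Sh. Berisha. Certified reconstruction of reduced plane graphs from sampled noisy concise Euler characteristic curves. arXiv:2612.43428, 2026.

A. Blumer, A. Ehrenfeucht, D. Haussler, and M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *J. ACM* 36, 1989.

J. Curry, S. Mukherjee, and K. Turner. How many directions determine a shape and other sufficiency results for two topological transforms. *Trans. Amer. Math. Soc. Ser. B* 9, 2022.

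L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

N. Dym, H. Lawrence, and J. W. Siegel. Equivariant frames and the impossibility of continuous canonicalization. *ICML*, 2024.

B. T. Fasy, S. Micka, D. L. Millman, A. Schenfisch, and L. Williams. Challenges in reconstructing shapes from Euler characteristic curves. arXiv:1811.11337, 2018.

B. T. Fasy, D. L. Millman, and A. Schenfisch. How small can faithful sets be? Ordering topological descriptors. arXiv:2402.13632, 2024.

B. T. Fasy, S. Micka, D. L. Millman, A. Schenfisch, and L. Williams. A faithful discretization of verbose directional transforms. *Discrete Comput. Geom.*, 2025a.

B. T. Fasy, M. Makarchuk, S. Micka, and D. L. Millman. Too many or too few? Sampling bounds for topological descriptors. arXiv:2511.12059, 2025b.

J. L. Franco, M. Ji, I. Roy, and V. Garg. Circular topological transforms: geometric chirality with completeness. arXiv:2612.51048, 2026. Statement numbers follow the conference submission.

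R. Ghrist, R. Levanger, and H. Mai. Persistent homology and Euler integral transforms. *J. Appl. Comput. Topol.* 2, 2018.

M. Ji and K. Meng. Euler characteristics and homotopy types of definable sublevel sets, with applications to topological data analysis. arXiv:2309.03142, 2023.

S.-O. Kaba, A. K. Mondal, Y. Zhang, Y. Bengio, and S. Ravanbakhsh. Equivariance with learned canonicalization functions. *ICML*, 2023.

J. Matoušek, A. Přívětivý, and P. Škovroň. How many points can be reconstructed from $k$ projections? *SIAM J. Discrete Math.* 22, 2008.

P. Schapira. Tomography of constructible functions. *AAECC-11*, LNCS 948, 1995.

K. Turner, S. Mukherjee, and D. M. Boyer. Persistent homology transform for modeling shapes and surfaces. *Inf. Inference* 3, 2014.

H. K. Tuy. An inversion formula for cone-beam reconstruction. *SIAM J. Appl. Math.* 43, 1983.

V. N. Vapnik and A. Ya. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory Probab. Appl.* 16, 1971.

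A. N. Varchenko and I. M. Gelfand. Heaviside functions of a configuration of hyperplanes. *Funct. Anal. Appl.* 21, 1987.

A. J. Wilkie. Liouville functions. *Logic Colloquium 2000*, Lecture Notes in Logic 19, 2005.

---

# APPENDIX

## A RELATED WORK

**Completeness and finitely many directions.**

1. Franco et al. (2026) introduce the aligned scan and prove eventual separation of each pair. Proposition 4.1(3) uses their continuity argument. Theorems 4.2 and 4.4 concern the three transforms to which they apply it, and do not extend to arbitrary admissible transforms by our methods.
2. Curry et al. (2022, Theorem 7.14) locate the vertices with a fixed list and then choose further directions from the answers. Proposition 3.3 shows that adaptivity cannot be avoided on their class.
3. Fasy et al. (2025b) compare shapes using a fixed set that meets every top-dimensional cell of their vertex-order stratifications, such as a fine net of the sphere. This is the closest predecessor of Theorem 4.2. Our list is not required to meet every cell, which lowers the exponent from $n-1$ to $\kappa$.
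4. Belton et al. (2019), Fasy et al. (2018; 2025a) and Berisha & Berisha (2026) reconstruct graphs or complexes from directions that depend on the input. The idea of detecting an edge by crossing a single wall comes from this line of work.
5. Fasy et al. (2024; 2025b) obtain lower bounds from nearly flat features. The tent is a higher-dimensional form of their lost vertex, and Proposition 3.3 is a chiral variant of their clothespin.

We know of no earlier result in which a fixed closed set of measure zero separates all graphs.

**Techniques from other areas.** The vertex indices below are those of Banchoff (1967). The degree of a step function follows Varchenko & Gelfand (1987). Asking a curve to cross every great sphere is analogous to the condition of Tuy (1983) in tomography. Property (G2) below is an inequality of the type known for generic and Liouville functions (Wilkie, 2005). Matoušek et al. (2008) use algebraic independence to exclude cancelling configurations in discrete tomography.

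## B PROOFS

### B.1 Proofs in Section 3

Write $\nu'$ for the projection of $\nu$ to $\mathbb R^\kappa$.

**Lemma B.1.** If $\nu\in S^{n-1}$ and $|\nu'|\ge\varepsilon$, then $T_0$ and $T_\varepsilon$ have the same persistence diagrams at $\nu$.

*Proof.* The heights on $T_0$ fill an interval $[\alpha,\beta]\supseteq[-|\nu'|,|\nu'|]$, which contains the height of the apex. If a sublevel set of $T_\varepsilon$ contains the apex, its vertices span a cone. Otherwise it also misses a highest vertex of $T_0$, so its vertices span a proper face of $T_0$ or the empty set. By (F4), every nonempty sublevel set is contractible. Both shapes thus have the single bar $[\alpha,\infty)$. □

*Proof of Theorem 3.2.* Let $g\in\mathrm{SO}(n)$ be Haar-random. Since $\kappa\le n-1$, each unit vector $\nu$ satisfies
$$\Pr\big(|(g^{-1}\nu)'|\le r\big)\le C_nr^\kappa. \tag{1}$$
The affine hulls of $T_0$ and $T_\varepsilon$ have different dimensions, so these shapes are not congruent. By Lemma B.1, $D$ confuses $gT_0$ and $gT_\varepsilon$ whenever $|(g^{-1}\nu)'|\ge\varepsilon$ for all $\nu\in D$.

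For part 1, cover $D$ by countably many nonempty subsets of diameters $r_i$ with $C_n\sum r_i^\kappa<1$. Applying (1) to one point of each subset gives a $g$ for which $(g^{-1}\nu)'$ never vanishes on $D$. Compactness then supplies $\varepsilon$.

For part 2, the $\kappa+2$ vertices of $T_\varepsilon$ span a simplex whose diameter is bounded in terms of $n$ and whose volume is proportional to $\varepsilon$. All its altitudes are therefore at least a constant multiple of $\varepsilon$. Hence $T_0,T_\varepsilon\in\mathcal S_k(N,c'\varepsilon)$ for some $c'=c'(n)>0$. Take $\varepsilon=\delta/c'$. If $c_n$ is small enough, then $\varepsilon\le1$ and $|D|\,C_n\varepsilon^\kappa<1$. A union bound in (1) gives $g$. □

*Proof of Proposition 3.3.* Choose orthonormal coordinates with $e_1\cdot\nu\ne0$ for all $\nu\in D$. Put $p_\pm=-e_1\pm\varepsilon e_2$ and $q_\pm=e_1\pm\varepsilon e_3$, and let
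$$X=[p_+,q_+]\cup[p_-,q_-],\qquad Y=[p_+,q_-]\cup[p_-,q_+].$$
Reflection in $e_3^\perp$ exchanges $X$ and $Y$.

For $\varepsilon<1$, orient the two edges by vectors $u_1,u_2$ with $u_1\cdot u_2>0$, and let $m_1,m_2$ be their midpoints. The number $\det(u_1,u_2,m_2-m_1)$ does not depend on the choices made and is $\mathrm{SE}(3)$-invariant. It equals $-8\varepsilon^2$ for $X$ and $8\varepsilon^2$ for $Y$. So the edges are disjoint and the orbits differ.

For small $\varepsilon$, each $\nu\in D$ places both $p_\pm$ below both $q_\pm$, or the reverse. Each graph then has exactly two bars, both infinite, born at the heights of the lower pair. Finally, a vertex creates a component whenever it is the lower end of its edge, and components never merge. □

*Proof of Proposition 3.4.* Choose a polygon in the open set with distinct side lengths. Fix its first vertex and the direction of its first side. Nearby polygons with this normalization form an open subset of $\mathbb R^{2N-3}$ and are pairwise non-congruent.

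In any direction, the diagrams of a convex polygon are determined by its minimum and maximum height. For finite $D$, these heights of the posed polygon therefore define a continuous injection into $\mathbb R^{2|D|}$. Invariance of domain gives $2|D|\ge2N-3$. □

### B.2 Proofs in Section 4.1

*Proof of Proposition 4.1.* Translate $X$ so that its smallest enclosing ball is centred at $0$. Enumerate $\mathbb Q^n$ as $q_1,q_2,\dots$. Let $G_0=\mathrm{SO}(n)$, and let $G_i$ be the set of minimizers of $g\mapsto\operatorname{dist}(q_i,gX)$ on $G_{i-1}$. These sets are nested, compact and nonempty. All $g\in\bigcap G_i$ give the same distance function on $\mathbb Q^n$, hence the same set $\widehat X:=gX$. This set depends only on the orbit, which proves (1).

Shapes in the same orbit have the same pose, hence the same scan. Shapes in different orbits have $\widehat X\ne\widehat Y$, so their Euler curves differ at some $\nu\in D$. By (F3) they differ on a neighbourhood of $\nu$, which $D^{(m)}$ meets for all large $m$. This proves (2). The same argument proves (3), using the assumed injectivity and continuity. □

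### B.3 Proofs in Section 4.2

We first show that the directions distinguishing two complexes accumulate along an entire subspace of codimension $k$. We then show that they form a thick set near most points of that subspace. The list therefore needs to be fine in only $k$ coordinates.

A *step function* on a vector space is a function that is defined and locally constant off finitely many linear hyperplanes. We identify two step functions that agree off finitely many hyperplanes. A step function has *degree at most $j$* if it is an integer combination of products of at most $j$ factors $\mathbf 1[a\cdot\nu>0]$.

The *jump* $J_Hh$ across a hyperplane $H$ is the difference of the two one-sided limits of $h$. It is a step function on $H$. If $h$ jumps only across members of a finite arrangement, then it is constant on each chamber, as one sees along a generic segment.

**Lemma B.2.** Let $h\ne0$ be a step function of degree at most $k$ on $\mathbb R^n$, where $0\le k\le n-1$. The closure of $\{h\ne0\}$ contains a linear subspace of codimension $k$.

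*Proof.* This is clear if $h$ is constant, which covers $k=0$. Otherwise $J_Hh\ne0$ for some $H$. A product with no factor normal to $H$ has zero jump. Any other product has jump zero or, up to sign, the product of its remaining factors. Thus $J_Hh$ has degree at most $k-1$ on $H$. The closure of $\{J_Hh\ne0\}$ lies in that of $\{h\ne0\}$, so induction on $k$ applies. □

For a complex $X$ with vertex set $V_X$, define the *index*
$$i_v^X(\nu):=\sum_{\sigma\ni v}(-1)^{\dim\sigma}\prod_{w\in\sigma\setminus\{v\}}\mathbf 1[\nu\cdot(v-w)>0],$$
where simplices are viewed as sets of vertices. Thus $i_v^X=0$ for $v\notin V_X$. The index has degree at most $\dim X$. By (F4), if no other vertex has the height of $v$, then the Euler curve jumps by $i^X_v(\nu)$ at that height.

**Lemma B.3.** Let $X\ne Y$ be complexes. After possibly exchanging them, there is $v\in V_X$ such that $h:=i_v^X-i_v^Y$ is nonzero and is constant on each chamber of
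$$\mathcal A=\{(v-w)^\perp:w\in V_X\setminus\{v\}\}.$$

*Proof.* Call $v$ *active* for $X$ if $i_v^X\ne0$. We claim that $i_v^X$ jumps only across hyperplanes $(v-w)^\perp$ with $w$ active for $X$.

Suppose it jumps across $H=a^\perp$, and let $\ell=v+\mathbb Ra$. The sum $\sum_{w\in V_X\cap\ell}i_w^X$ is the signed count of simplices whose highest vertex lies on $\ell$. At a generic point of $H$, two vertices tie only if their difference is parallel to $a$. Crossing $H$ there does not change whether the highest vertex of a simplex lies on $\ell$. So the sum has zero jump, and some other $w\in V_X\cap\ell$ has $J_Hi_w^X\ne0$. This proves the claim.

If the active sets of $X$ and $Y$ differ, choose $v$ active for only one of them, say $X$. Then $h=i_v^X$ has the required properties.

Suppose the active sets agree. If all indices agreed, the Euler curves would agree on a dense set of directions, and (F3) and (F1) would give $X=Y$. So $h\ne0$ for some $v$. This $v$ is active for both complexes, and the claim shows that both indices jump only across members of $\mathcal A$. □

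We will use the following fact about convex hulls. Let $z\ne0$ be the point nearest to the origin in the convex hull of a finite set $U$. Then $u\cdot z\ge|z|^2$ for all $u\in U$, and $z$ is a convex combination of *linearly independent* members of $U$. The second statement is Carathéodory's theorem in the hyperplane $\{u:u\cdot z=|z|^2\}$, which misses the origin.

**Lemma B.4.** Let $v$ be a vertex of a complex satisfying Definition 2.1. Let $U$ be a set of unit vectors, each parallel to some $v-w$ with $w$ a vertex, that lies in an open half-space bounded by a linear hyperplane. If $|U|\le\kappa+1$ or $\kappa=n-1$, then every point of $\operatorname{conv}U$ has norm at least $\delta/n$.

*Proof.* The nearest point is a convex combination of at most $\kappa+1\le n$ linearly independent members of $U$. One of them has coefficient at least $1/n$, and its distance from the span of the others is at least $\delta$. □

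**Lemma B.5.** For $1\le r\le n$ there is a list $P$ in $\mathbb R^r$ with $|P|=O(nN\log(2N))$ and the following property. For any at most $N$ vectors $b_j\in\mathbb R^r$, at least $2nN$ members $p\in P$ satisfy
$$|p|\le2\sqrt n\qquad\text{and}\qquad 4N\,|b_j\cdot p|\ge|b_j|\quad\text{for all }j. \tag{2}$$

*Proof.* A standard Gaussian vector violates the first condition with probability at most $1/4$, and each of the others with probability at most $1/(4N)$. So every set of the form (2) has Gaussian measure at least $1/2$.

Each such set is a fixed ball intersected with at most $N$ unions of two half-spaces. The family therefore has VC dimension $O(nN\log(2N))$ (Blumer et al., 1989). For a family of VC dimension $q$, a sample of size at least a suitable constant times $q$ approximates all measures within $1/4$ with positive probability (Vapnik & Chervonenkis, 1971). Take such a sample, with at least $8nN$ points. □

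*Proof of Theorem 4.2.* Put $\rho:=\delta/(2n^2)$. We first assume $k\le n-1$.

**Step 1: the list.** Take $P\subset\mathbb R^{n-k}$ from Lemma B.5. For each set $I$ of $k$ coordinates, with complement $J$, list the vectors
$$(w,\,4Np)\in\mathbb R^I\times\mathbb R^J,\qquad p\in P,\quad w\in\tfrac{\rho}{n}\mathbb Z^I\cap[-9nN,9nN]^I.$$
There are at most $n^k|P|(37n^4N/\delta)^k$ entries, counted with repetition. Move each by less than $\rho/2$ so that any $n$ entries become linearly independent. Let $D$ consist of their normalizations.

**Step 2: a subspace.** Given $X\ne Y$ in $\mathcal S_k(N,\delta)$, take $v,h,\mathcal A$ from Lemma B.3. We will find $2nN$ entries lying in chambers where $h\ne0$. This is immediate if $\mathcal A$ is empty. Otherwise let $a_j$ be unit normals to its members.

Lemma B.2 gives a subspace $L$ of codimension $k$, each point of which lies in the closure of a chamber where $h\ne0$. Choose $J$ to index a maximal minor of largest absolute value in a basis matrix of $L$. By Cramer's rule, $L$ is the image of a map $\Lambda p=(Bp,p)\in\mathbb R^I\times\mathbb R^J$, where the entries of $B$ lie in $[-1,1]$. In particular $\|B\|\le n/2$.

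Put $b_j:=\Lambda^{\!\top}a_j$, and fix any $p\in P$ satisfying (2).

**Step 3: a ball in a chamber.** Choose a chamber $\Omega$ with $h\ne0$ on $\Omega$ and $\Lambda p\in\overline\Omega$. Choose the signs of the $a_j$ so that $\Omega=\{\nu:a_j\cdot\nu>0\text{ for all }j\}$. Then (2) gives
$$\beta_j:=4N\,b_j\cdot p\ \ge\ |b_j|.$$
Set $u_j:=((a_j)_I,\beta_j)\in\mathbb R^{k+1}$.

Consider convex combinations $y=\sum\lambda_ja_j$ and $z=\sum\lambda_ju_j$ with the same weights. We have $|y_I|\le|z|$ and $|\Lambda^{\!\top}y|\le\sum\lambda_j\beta_j\le|z|$. Since $y_J=\Lambda^{\!\top}y-B^{\top}y_I$, it follows that
$$|y|\le(2+n/2)|z|\le2n|z|. \tag{3}$$

As $\Omega$ is nonempty, $y$ is never zero. So the point $z_*$ of $\operatorname{conv}\{u_j\}$ nearest to the origin is nonzero, and it is a convex combination of at most $k+1$ of the $u_j$. Lemma B.4 applies to the corresponding $y$, and (3) gives $|z_*|\ge\rho$.

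Write $z_*/|z_*|=(\omega,s)$. Then $(a_j)_I\cdot\omega+s\beta_j\ge\rho$ for all $j$. Since $s\le1$ and $\beta_j\ge0$, the vector $\nu_p:=(\omega+4NBp,\ 4Np)$ satisfies
$$a_j\cdot\nu_p=(a_j)_I\cdot\omega+\beta_j\ge\rho\qquad\text{for all }j.$$
Hence $\Omega$ contains the open ball of radius $\rho$ about $\nu_p$.

**Step 4: a separating entry.** The $I$-coordinates of $\nu_p$ are at most $1+8nN$ in absolute value. Rounding them to the grid moves $\nu_p$ by at most $\rho/2$ and produces an entry of the unperturbed list. The perturbed entry is still in $\Omega$. Different members of $P$ give different entries, so at least $2nN$ entries lie in chambers where $h\ne0$.

There are fewer than $2N$ hyperplanes $(v-w)^\perp$ with $w\in(V_X\cup V_Y)\setminus\{v\}$, and each contains at most $n-1$ entries. One of the $2nN$ entries, say $\nu$, avoids them all. The jumps of the two Euler curves at height $\nu\cdot v$ then differ by $h(\nu)\ne0$.

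**Step 5: the case $k=n$.** List, $2nN$ times each, the vectors with one coordinate $\pm1$ and all others in $\frac\rho n\mathbb Z\cap[-2,2]$. This gives at most $4n^2N(9n^3/\delta)^{n-1}$ entries. Perturb and normalize them as before.

Take a chamber where $h\ne0$, with inward unit normals $a_j$. Lemma B.4 and the fact about convex hulls give a unit vector $\xi$ with $a_j\cdot\xi\ge\delta/n\ge\rho$ for all $j$. This inequality persists when $\xi$ is scaled to have sup norm $1$. Rounding then gives $2nN$ entries in the chamber, and we finish as in Step 4.

**Step 6: equidistributed sequences.** In all cases, a chamber where $h\ne0$ contains a ball of radius $\rho$ whose centre has norm bounded in terms of $n$ and $N$. It therefore contains a spherical cap of radius $r_0=r_0(n,N,\delta)>0$.

The $r$-neighbourhoods of the fewer than $2N$ great spheres in Step 4 have total measure $O_n(Nr)$. For a small enough $r=r(n,N,\delta)<r_0/2$, they do not cover the concentric cap of radius $r_0/2$. So some open cap of radius $r$ consists entirely of directions that separate $X$ and $Y$.

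Cover the sphere by finitely many open caps of radius $r/2$. From some index on, an equidistributed sequence meets all of them, and hence meets every open cap of radius $r$. Proposition 4.1 turns separation into completeness. □

### B.4 Proofs in Section 4.3

Here $d\ge2$, and $\operatorname{trdeg}$ denotes the transcendence degree over $\mathbb Q$ of the field generated by all coordinates of the listed vectors.

**Lemma B.6.** With probability one, $\gamma$ has the following properties.

- **(G1)** For every nonzero real polynomial $Q$, the function $Q\circ\gamma$ has finitely many zeros.
- **(G2)** For every $m$ and all distinct $t_1,\dots,t_m$, we have $\operatorname{trdeg}(\gamma(t_1),\dots,\gamma(t_m))\ge(d-1)m$. In particular, $\gamma$ never vanishes.
- **(G3)** For every $a\ne0$, the function $a\cdot\gamma$ changes sign at least $4d$ times.

*Proof.* Fix $m$ and condition on the coefficients with $j\ge2d+m$. Let $\theta\in\mathbb R^{2dm}$ collect the remaining coefficients. For distinct $t_1,\dots,t_m$, put
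$$\Psi(t_1,\dots,t_m;\theta):=(\gamma(t_1),\dots,\gamma(t_m))\in\mathbb R^{dm}.$$
The matrix $(e^{\mathrm ijt_l})$, with $2d\le j<2d+m$ and $1\le l\le m$, is invertible by Vandermonde's formula. So $\Psi$ is affine and surjective in $\theta$, and in particular it is a submersion.

For (G1), fix a degree bound, let $m$ be the number of monomials within it, and fix distinct $t_1,\dots,t_m$. The determinant of these monomials evaluated at $m$ points is a nonzero polynomial on $\mathbb R^{dm}$. Since $\Psi$ has a density, the determinant is almost surely nonzero at $\Psi$. Taking all degree bounds, no nonzero $Q$ vanishes identically on $\gamma$. Analyticity gives (G1).

For (G2), a point of $\mathbb R^{dm}$ with transcendence degree below $(d-1)m$ lies on a real algebraic set defined over $\mathbb Q$ of codimension greater than $m$. There are countably many such sets. Each is a finite union of smooth submanifolds $M$ of codimension greater than $m$.

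The domain of $\Psi$ has dimension $m+2dm$, so $\Psi^{-1}(M)$ is a manifold of dimension less than $2dm$. Its projection to $\theta$-space has measure zero. The corresponding event in the full coefficient space is $\sigma$-compact, hence measurable, and it is null by Fubini's theorem. A countable union over $m$ and $M$ gives (G2).

Property (G3) is the Sturm–Hurwitz theorem, whose proof we recall. By (G1), $a\cdot\gamma$ has finitely many zeros. Suppose it changes sign exactly at $s_1,\dots,s_{2r}$ with $r<2d$. The product $\prod_i\sin((t-s_i)/2)$ is a trigonometric polynomial of degree $r$ with the same sign changes, so it is not orthogonal to $a\cdot\gamma$. But $\gamma$ has no frequencies below $2d$. □

From now on we fix a curve with these properties. The rest of the argument is deterministic.

**Lemma B.7.** If a linear hyperplane $H$ contains $\gamma(t)$ for $2d-3$ distinct parameters, then these vectors span $H$.

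*Proof.* After reordering coordinates, a subspace of dimension $d-2$ is the graph of a $2\times(d-2)$ matrix. If it contains $\gamma(t)$ for $m$ parameters, then (G2) gives
$$(d-1)m\le2(d-2)+(d-2)m.$$
Thus $m\le2d-4$. □

The next lemma excludes the cancellation described in the motivating example.

**Lemma B.8.** Every nonempty finite set of linear hyperplanes has a member $a^\perp$ such that $a\cdot\gamma$ changes sign at some $t_0$ for which $\gamma(t_0)$ lies on no other member.

*Proof.* Suppose not. Let $T$ be the set of parameters $t$ for which $\gamma(t)$ lies on at least two members. It is finite by (G1). By (G3), the set $T_H:=\{t\in T:\gamma(t)\in H\}$ has at least $4d$ elements for each member $H$. For each $t\in T$, select two distinct members containing $\gamma(t)$.

Order $T$ uniformly at random. Call a selected pair $(t,H)$ *late* if at least $2d-3$ elements of $T_H$ precede $t$. This has probability
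$$1-\frac{2d-3}{|T_H|}>\frac12.$$
There are $2|T|$ selected pairs, so some order has more than $|T|$ late pairs. Fix such an order.

Let $F_t$ be the field generated by the coordinates of the $\gamma(t')$ with $t'$ preceding $t$. If $(t,H)$ is late, then by Lemma B.7 the hyperplane $H$ is spanned by vectors over $F_t$. It therefore has an equation over $F_t$. Distinct hyperplanes give independent linear equations. So adjoining $\gamma(t)$ to $F_t$ raises the transcendence degree by at most $d$ minus the number of late pairs at $t$. Summing over $T$ gives
$$\operatorname{trdeg}(\gamma(t):t\in T)<d|T|-|T|,$$
which contradicts (G2). □

**Lemma B.9.** Let $f\ne0$ be a constructible function on $\mathbb R^d$ whose support has dimension at most one. Then $E_f(\gamma(t),\cdot)\ne0$ for some $t$.

*Proof.* Partition the closure of $\{f\ne0\}$ into a finite set $V$ and finitely many open semialgebraic $C^1$ arcs. We may assume that the ends of the arcs lie in $V$ and that $f$ is a nonzero constant on each arc.

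Call $x$ *critical* for $\nu$ if $x\in V$, or if $x$ lies on an arc whose tangent at $x$ is perpendicular to $\nu$. Call $\nu$ *regular* if distinct critical points have distinct heights.

We first show that $\gamma(t)$ is regular for all but finitely many $t$. The set of non-regular vectors is semialgebraic. Suppose it has an interior point. Semialgebraic choice and generic smoothness give $C^1$ maps $x(\nu)\ne y(\nu)$ on an open ball that select critical points of equal height. We may assume that each map stays in one arc or at one point of $V$. Criticality then gives
$$\nabla_\nu\big(\nu\cdot x(\nu)\big)=x(\nu),\qquad\nabla_\nu\big(\nu\cdot y(\nu)\big)=y(\nu).$$
The heights are equal, so $x(\nu)=y(\nu)$, a contradiction. The non-regular vectors thus lie in the zero set of a nonzero polynomial, and (G1) applies.

A regular $\nu$ has finitely many critical points, since otherwise a whole subarc would be critical and would have constant height. Cut the arcs at the critical points. The height is strictly monotone on each resulting open piece $e$. This piece contributes $-f(e)$ to $E_f(\nu,c)$ once $c$ reaches the height of its upper end, and $0$ before that. At the height of a critical point $x$, the Euler curve therefore jumps by
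$$i_x(\nu)=f(x)-\sum_{e\text{ with upper end }x}f(e).$$
It remains to find a regular $\gamma(t)$ for which one of these numbers is nonzero.

*Case 1: some arc is not straight.* Parametrize it regularly, and take two linearly independent velocity vectors $a,b$. By (G3) and Lemma B.7, the values of $\gamma$ at the sign changes of $a\cdot\gamma$ span $a^\perp$. So $b\cdot\gamma(t_0)\ne0$ at one such sign change $t_0$.

On an interval adjacent to $t_0$, the numbers $a\cdot\gamma(t)$ and $b\cdot\gamma(t)$ have opposite signs. For regular $\gamma(t)$ in this interval, the height has a strict local extremum $x$ inside the arc. There $i_x=\pm f(x)\ne0$.

*Case 2: all arcs are straight.* If there are no arcs, then $i_v=f(v)\ne0$ for some $v$. Otherwise take a line containing an arc, and let $v$ be the last endpoint of an arc contained in that line. Exactly one arc at $v$ is parallel to the line. Collecting parallel and antiparallel arcs at $v$, we obtain
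$$i_v(\nu)=c_0+\sum_{j=1}^r c_j\,\mathbf 1[a_j\cdot\nu>0],$$
with $r\ge1$, pairwise non-parallel $a_j$, and $c_1,\dots,c_r\ne0$.

By Lemma B.8, exactly one term changes as $t$ passes some $t_0$. So $i_v(\gamma(t))\ne0$ on an interval on one side of $t_0$, and this interval contains a parameter with $\gamma(t)$ regular. □

*Proof of Theorem 4.4.* The case $k=n$ is (F1). For $k\le n-1$, the curve $\gamma$ does not vanish, so $D_k$ is a finite union of analytic images of compact $k$-manifolds. It is therefore compact and has finite $k$-dimensional measure.

Let $X\ne Y$ lie in $\mathcal S_k$, and put $f=\mathbf 1_X-\mathbf 1_Y$. If $k=1$, apply Lemma B.9. For $k\ge2$ we reduce to that lemma by slicing.

A semialgebraic set of dimension $e\ge1$ has a coordinate that takes infinitely many values on it. Only finitely many fibres of that coordinate can have dimension $e$, so some nonempty fibre has smaller dimension. For a nonempty finite set, take any nonempty coordinate fibre. Applying this $k-1$ times to $\{f\ne0\}$ gives a set $I$ of $k-1$ coordinates and a point $y\in\mathbb R^I$ such that $g:=f(y,\cdot)$ is nonzero and has support of dimension at most one in $\mathbb R^d$.

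By Lemma B.9, $E_g(\gamma(t),\cdot)\ne0$ for some $t$. Define
$$\pi:\mathbb R^I\times\mathbb R^d\to\mathbb R^I\times\mathbb R,\qquad\pi(x',x'')=(x',\ \gamma(t)\cdot x'').$$
By (F2),
$$E_g(\gamma(t),c)=\int\pi_*f(y,u)\,\mathbf 1[u\le c]\,d\chi(u),$$
so $\pi_*f\ne0$. By (F1), there is $(w,s)\in S^{k-1}$ with $E_{\pi_*f}((w,s),\cdot)\ne0$. By (F2) again, this Euler curve equals $E_f((w,s\gamma(t)),\cdot)$.

The normalization of $(w,s\gamma(t))$ lies in $D_k$ and separates $X$ from $Y$. Completeness follows from Proposition 4.1. □

*Proof of Proposition 4.5.* By compactness, the following hold for all small $z>0$.

1. No unit vector $a$ has $\sin\angle(a,u_i)\le z$ for two indices $i$.
2. No unit vector $\nu$ has $|\nu\cdot u_i|\le z$ for three indices $i$.

Given distinct graphs $X,Y$, take $v$ and $h\ne0$ from Lemma B.3. At most $2\Delta$ edges enter the definition of $h$. So
$$h=c_0+\sum_{j=1}^rc_j\mathbf 1[a_j\cdot\nu>0],$$
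with $r\le2\Delta$, pairwise non-parallel $a_j$, and $c_1,\dots,c_r\ne0$. We claim that $h\ne0$ on an arc of some $C_i$. This is clear if $r=0$.

Suppose $r\ge1$. The plane $a_1^\perp$ crosses $C_i$ transversally at two points whenever $\sin\angle(a_1,u_i)>z$. By (1), there are at least $4\Delta$ pairs consisting of a circle and such a crossing point. Every other $a_j^\perp$ meets $a_1^\perp\cap S^2$ in two antipodal points. By (2), and since $z>0$, these account for at most two of the pairs. As $2(r-1)<4\Delta$, some crossing lies on no other $a_j^\perp$. There $h$ changes by $\pm c_1$, which proves the claim.

Each plane through the origin meets $C_i$ in at most two points. The arc therefore contains a direction in which no other vertex of $X$ or $Y$ has the height of $v$. The Euler curves differ in that direction, and Proposition 4.1 gives completeness. □
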